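\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newcommand{\R}{\mathbf{R}}
\newcommand{\h}{\overline h}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\lla}{\langle\langle}
\newcommand{\rra}{\rangle\rangle}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}

\title{On the perimeter of the saturated set in capacity constrained transport}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Korman, McCann and Seis asked whether the set saturated by an optimal capacity constrained plan has finite perimeter. We show that it need not, even for the quadratic cost on the line, constant capacity, and smooth marginals arbitrarily close to uniform. By quadratic penalization we also prove that, in dimension three or more, the perimeter is finite exactly when the marginals have bounded variation. This criterion fails in the plane.
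\end{abstract}

\section{Introduction}

Suppose a commodity is produced with density $f(x)$ on $\R^m$ and consumed with density $g(y)$ on $\R^n$. Shipping one unit from $x$ to $y$ costs $c(x,y)$, and this route can carry at most $\h(x,y)$. Capacity constrained optimal transport asks for the cheapest plan under these restrictions. Our subject is the shape of the set of routes which that plan uses.

\medskip

Let $f$ and $g$ be probability densities, and let $\h\ge0$ be bounded and compactly supported. Following \cite{KMS}, we write $\la h\ra_x=\int h\,dy$, $\la h\ra_y=\int h\,dx$ and $\lla h\rra=\iint h\,dxdy$. The problem is to minimize $I_c(h)=\lla ch\rra$ over
\[
\Gamma^{\h}(f,g)=\{h:\ 0\le h\le\h,\ \la h\ra_x=f,\ \la h\ra_y=g\}.
\]
Korman and McCann showed that a minimizer of the form $h_0=\h\chi_W$ exists whenever this set is nonempty, and that it is unique for nondegenerate costs \cite{KM1,KM2}. We call $W$ the {\em saturated set}. Korman, McCann and Seis proved Levin's duality theorem for the problem by penalizing the marginal constraints \cite{KMS}. In \cite{KMS2} they obtained integrable {\em potentials} $u,v$, meaning that
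\begin{equation}\label{slack}
c+u+v\le0\ \mbox{ a.e.\ in }W,\qquad c+u+v\ge0\ \mbox{ a.e.\ in }\{\h>0\}\setminus W.
\end{equation}
For this they assumed continuous positive data and {\em strict feasibility}: $\Gamma^{\lambda\h}(f,g)\ne\emptyset$ for some $\lambda<1$. Conversely, if \eqref{slack} holds with bounded $u(x)$ and $v(y)$, then $h_0=\h\chi_W$ is optimal for its own marginals, because every competitor satisfies $I_c(h)-I_c(h_0)=\lla(c+u+v)(h-h_0)\rra\ge0$.

\medskip

The duality theory was developed with the geometry of $W$ in view. In \cite[Section 6]{KMS2} its authors ask whether, perhaps under stronger assumptions on the data, the potentials inherit semiconcavity from the cost, whether $\partial W$ is smooth away from isolated singularities, and whether $W$ has at least finite perimeter. We know of no published answer to the last question. The $BV$ estimates of \cite{DMSV} concern a density bound on a marginal and not on the plan. The recent regularity theory of regularized transport \cite{GN,GK} treats strictly convex penalties in place of a capacity.

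\medskip

We answer the perimeter question in the negative, arbitrarily close to the first example of the theory. For uniform marginals on $[-1,1]$, capacity $\frac12$ and quadratic cost, $W$ is the checkerboard $\{xy>0\}$, see \cite[Example 1.1]{KM1}. Let $W_x=\{y:(x,y)\in W\}$ be the set of consumers served by $x$.

\begin{theorem}[Infinite perimeter for smooth data]\label{T1}
Let $c=\frac12|x-y|^2$, let $\h=\frac12$ on $[-1,1]^2$, and let $g=\frac12$ on $[-1,1]$. For all $k\in\mathbf N$ and $\delta>0$ there is a probability density $f\in C^\infty([-1,1])$ with $\|f-\frac12\|_{C^k}\le\delta$ and the following property. For every $x$ outside a set of measure at most $\delta$, the section $W_x$ of the saturated set is not a finite union of intervals, even up to a null set. In particular, $W$ has infinite perimeter.
\end{theorem}

For small $\delta$ these data are strictly feasible, since $f(x)g(y)$ is close to $\frac14$. So potentials exist, and the semiconcavity question is settled as well.

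\begin{cor}\label{C1}
In Theorem \ref{T1}, no potential $v$ has a derivative of locally bounded variation. In particular, $v$ is neither semiconcave nor semiconvex.
\end{cor}

How irregular $W$ can be depends on the rank of the mixed Hessian $D^2_{xy}c$. The next result requires neither positivity, nor strict feasibility, nor the existence of potentials.

\begin{theorem}[Translation estimates]\label{T2}
Let $f$, $g$ and $\h$ have bounded variation, with $\Gamma^{\h}(f,g)\ne\emptyset$. Suppose $c$ is smooth near $\spt\h$, and $D^2_{xy}c$ has rank at least $r\ge1$ there. Then the minimizer $h_0=\h\chi_W$ is unique, and for $z\in\R^{m+n}$ with $0<|z|\le\frac13$,
\[
\|h_0(\cdot+z)-h_0\|_1\le C\left\{\begin{array}{ll}
|z|^{2/3}&\mbox{if }r=1,\\
|z|\sqrt{\log(1/|z|)}&\mbox{if }r=2,\\
|z|&\mbox{if }r\ge3.\end{array}\right.
\]
\end{theorem}

Marginals of a $BV$ function are $BV$. Hence, if $r\ge3$ and the capacity is constant on a product of bounded Lipschitz domains, then {\em $W$ has finite perimeter if and only if $f,g\in BV$}. This covers the quadratic cost in dimension three or more. The equivalence fails for $r=1$ by Theorem~\ref{T1}, and it also fails for $r=2$.

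\begin{theorem}[Infinite perimeter in the plane]\label{T3}
Let $c=\frac12|x-y|^2$ and $X=[-1,1]\times[-4,4]$. There are strictly feasible data, with $\h$ constant on $X\times X$ and with $f,g\in\bigcap_{\alpha<\infty}W^{1,\alpha}(X)$ bounded away from zero, for which $W$ has infinite perimeter.
\end{theorem}

We do not know whether the marginals in Theorem \ref{T3} can be taken smooth, nor whether the first two rates in Theorem \ref{T2} are sharp.

\medskip

Section \ref{S2} explains the source of the phenomenon in a finite-dimensional model. The three theorems are proved in Sections \ref{S3}, \ref{S4} and \ref{S5}.

\section{A finite-dimensional model: halving lines}\label{S2}

This section is motivation only, and the proofs do not depend on it. Given $x_1<\dots<x_N$ with $N$ even and $y_1<\dots<y_M$, minimize $-\sum x_iy_jh_{ij}$ over matrices $0\le h_{ij}\le1$ with $\sum_jh_{ij}=f_i$ and $\sum_ih_{ij}=N/2$. By complementary slackness, $h_{ij}=1$ if the point $(x_i,u_i)$ lies below the line $\ell_j(x)=y_jx-v_j$, and $h_{ij}=0$ if it lies above.

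\medskip

Conversely, choose any heights $u_i$ in general position, and let $\ell_j$ have slope $y_j$ and exactly half of the points below it. The resulting matrix is optimal for its own marginals. For a sufficiently fine and wide grid of slopes, its variation $\sum|h_{i,j+1}-h_{ij}|$ is twice the number of {\em halving lines}, the lines through two of the points that bisect the others. A perimeter bound would thus correspond to having $O(N)$ halving lines. But a planar set can have a number of order $N\log N$, by Erd\H os, Lov\'asz, Simmons and Straus \cite{ELSS}, and even more, by T\'oth \cite{Toth}. We borrow from these constructions the idea of inserting flattened configurations along the halving lines of a coarser one. Similarly, the rate $|z|^{2/3}$ in Theorem \ref{T2} matches Dey's bound $O(N^{4/3})$ \cite{Dey}, and Lemma \ref{L5} below is a relative of Lov\'asz's lemma \cite{Lovasz}.

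\medskip

The difficulty is to make $f$ smooth, and two observations address it. First, multiplying the heights and the lines by a small constant does not change which points lie below which lines. It squeezes the picture into a thin range of slopes, where it contributes little to $f$. Second, once we prescribe which points lie below which lines, the admissible heights and lines form a convex cone. We shall therefore fix one infinitely intricate picture, find elements of the cone that resolve more and more of it, and add them with rapidly decreasing weights.

\section{Proof of the theorem on smooth data}\label{S3}

Adding functions of one variable to $c$ does not change the minimizer. We may therefore take $c=-xy$ and let $x$ range over $[0,2]$.

\medskip

A {\em pattern} of length $L>1$ is a Borel set $P\subset[0,L]\times[0,\tau]$, where $\tau=L-1$, such that $\{x:(x,t)\in P\}$ has measure one for a.e.\ $t\in[0,\tau]$. The simplest one is the band $B=\{t\le x\le t+1\}$. A function of $(x,t)$ {\em fits} a set if it is $\le0$ a.e.\ on the set and $\ge0$ a.e.\ off it. A {\em certificate} for $P$ consists of a continuous function $u$ on $[0,L]$ and affine functions $\ell_t(x)=\sigma(t)x-v(t)$, smooth in $t\in\R$, with the following properties. A dot denotes $\partial_t$.
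\begin{itemize}
\item[(a)] $\dot\ell_t=0$ for $t$ outside a compact subset of $(0,\tau)$, and $\dot\ell_t(0)\le0\le\dot\ell_t(L)$ for all $t$.
\item[(b)] $u(x)-\ell_t(x)$ fits $P$ on $[0,L]\times[0,\tau]$.
\item[(c)] For $t\in\{0,\tau\}$, we have $u\le\ell_t$ on $[t,t+1]$ and $u\ge\ell_t$ on the rest of $[0,L]$.
\item[(d)] $\varrho(x):=\int\chi_P(x,t)\dot\sigma(t)\,dt$ agrees a.e.\ with a function in $C_c^\infty((0,L))$.
\end{itemize}
Note that (a) implies $\dot\sigma\ge0$. A certificate is {\em flat} if $u=\ell_0$ on $[0,1]$ and $u=\ell_\tau$ on $[\tau,L]$. The zero functions form a flat certificate for any pattern.

\medskip

We split Theorem \ref{T1} into two propositions.

\begin{prop}\label{P1}
Let $(u^n,\ell^n)$, $n\ge1$, be certificates for one pattern $P$ of length $2$, with $\sigma^n(0)=-\sigma^n(1)$. Given $k$ and $0<\delta\le\frac12$, there are weights $\gamma_n>0$ and a probability density $f\in C^\infty([0,2])$ with $\|f-\frac12\|_{C^k}\le\delta$ such that the following holds. The series $\sigma=\sum\gamma_n\sigma^n$ converges in $C^1$, and the saturated set in $[0,2]\times[-1,1]$ for $f$, $g=\frac12$, $\h=\frac12$ satisfies
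\[
\chi_W(x,\sigma(t))=\chi_P(x,t)\quad\mbox{for a.e.\ $(x,t)$ with }\dot\sigma(t)>0.
\]
\end{prop}

\begin{prop}\label{P2}
For each $\delta>0$ there are a pattern $P$ and certificates as in Proposition \ref{P1} with the following property. For every $x\in[0,2]$ outside a set of measure at most $\delta$, there are nonempty open intervals $S_1<S_2<\cdots$ such that $\dot\sigma^n>0$ on $S_n$, while a.e.\ on $S_n$ the function $\chi_P(x,\cdot)$ equals $0$ for odd $n$ and $1$ for even $n$.
\end{prop}

Indeed, for almost every such $x$, the intervals $\sigma(S_1)<\sigma(S_2)<\cdots$ have positive length and lie alternately outside and inside $W_x$, up to null sets. Almost every section of a bounded set of finite perimeter is a finite union of intervals up to a null set, so Theorem \ref{T1} follows.

\begin{proof}[Proof of Proposition \ref{P1}]
Choose $\gamma_n>0$ with
\[
\gamma_n\left(\|u^n\|_{C^0}+\|v^n\|_{C^0}+\|\sigma^n\|_{C^1}+\|\varrho^n\|_{C^{n+k}}\right)\le2^{-n}\delta,
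\]
and let $u,\ell,\sigma,\varrho$ be the weighted sums. Then $\varrho$ is smooth, $\sigma$ is nondecreasing, and (b) and (c) hold. Put $\bar y=\sigma(1)=-\sigma(0)\le\delta$. For $|y|\le\bar y$, let $t(y)$ be the least $t\in[0,1]$ with $\sigma(t)=y$. This map pushes Lebesgue measure forward to $\dot\sigma\,dt$. For each $y\in[-1,1]$ we define the row of $W$ at height $y$, and an affine function of slope $y$, as follows:
\[
\begin{array}{lll}
y<-\bar y:&[0,1],&\ell_0(x)+(y+\bar y)(x-1),\\
|y|\le\bar y:\quad&\{x:(x,t(y))\in P\},\quad&\ell_{t(y)}(x),\\
y>\bar y:&[1,2],&\ell_1(x)+(y-\bar y)(x-1).
\end{array}
\]
Write the affine function as $xy-V(y)$. By (b) and (c), the bounded functions $u,V$ satisfy \eqref{slack}. Almost every row of $W$ has measure one, and $|W_x|=1-\bar y+\varrho(x)$ for a.e.\ $x$. So $\frac12\chi_W$ is optimal for $g=\frac12$ and $f=\frac12(1-\bar y+\varrho)$. It is the only minimizer, by \cite{KM1} or by Theorem \ref{T2}.
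\end{proof}

For Proposition \ref{P2} we first describe the pattern. Fix $0<\eta_0\le\frac1{10}$, put $\eta_j=2^{-j}\eta_0$, and choose integers $N_j\ge2/\eta_{j-1}$ for $j\ge1$. We define patterns $P_j$ and $Q_j$ for $j\ge0$ by three rules, in which $\eta=\eta_j$ and $N=N_j$.

\medskip

{\em The pattern $P_j$ for $j\ge1$.} For $0\le i\le N+1$ let
\[
p_i=i(1+2\eta),\qquad A_i=[p_i,p_i+1+\eta],\qquad T_i=[p_i,p_i+\eta].
\]
The length is $L_j=p_{N+1}+1+\eta$. Start from $B$, and for $1\le i\le N$ replace its part in the block $A_i\times T_i$ by $Q_j+(p_i,p_i)$.

\medskip

{\em The pattern $Q_j$.} Its length is $1+\eta$, and we call $[\eta,1-2\eta]$ its {\em core}. Let $\xi$ be the decreasing affine map of the core onto $[0,L_{j+1}]$, and $\theta$ the increasing affine map of $[0,\eta]$ onto $[0,L_{j+1}-1]$. Put
\[
w=\frac{1-3\eta}{L_{j+1}}\le\frac\eta2,\qquad a(t)=\Big(1-\frac w\eta\Big)t,\qquad b(t)=a(t)+1+w,
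\]
and, for $0\le t\le\eta$,
\[
Q_j=\{a(t)\le x\le b(t)\}\setminus\{(x,t):(\xi(x),\theta(t))\in P_{j+1}\}.
\]
Thus a hole of total width $w$ crosses the core from right to left, while the outer edges move slowly to the right.

\medskip

{\em The pattern $P_0$.} Its length is $2$. It agrees with $Q_0$ for $t\le\eta$ and with $B$ for $\eta<t<1-\eta$, and it is invariant under $(x,t)\mapsto(2-x,1-t)$.

\medskip

To solve this recursion, put $P_n=B$, work back to lower indices, and let $n\to\infty$. Each rule preserves the measure of the rows. The blocks occupy a fraction at most $2\eta_j\le\frac15$ of the time interval of $P_j$, so almost every row is eventually independent of $n$. The limits obey the three rules up to null sets.

\medskip

Certificates will be built from chords. Let $\ell_t[\phi]$ be the affine function that agrees with $\phi$ at $t$ and $t+1$, and write
\[
\phi(x)-\ell_t[\phi](x)=q(x,t)\,D\phi(x,t),\qquad q(x,t)=(x-t)(x-t-1).
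\]
The left side fits $B$ exactly when $D\phi\ge0$. For smooth $\phi$, the second divided difference $D\phi$ is continuous. It is the integral of $\phi''$ over the convex hull of $\{x,t,t+1\}$ against a kernel that is positive in the interior. Differentiating the two interpolation conditions gives
\begin{equation}\label{pivot}
\dot\ell_t[\phi](t)=-D\phi(t,t),\qquad\dot\ell_t[\phi](t+1)=D\phi(t+1,t),
\end{equation}
provided $\phi$ is smooth near $t$ and $t+1$. Hence chords with $D\phi\ge0$ satisfy the inequalities in (a).

\medskip

Each of the three rules has a counterpart for certificates. Let $\hat Q_j\subset\R^2$ agree with $Q_j$ for $0\le t\le\eta_j$ and with $\{t\le x\le t+1\}$ for all other $t$.

\begin{lemma}[Turning a pattern into a hole]\label{L1}
Let $j\ge0$, and let $(u^P,\ell^P)$ be a smooth flat certificate for $P_{j+1}$. Then $Q_j$ has a certificate $(u^Q,\ell^Q)$ for which $\dot\sigma^Q$ is a positive multiple of $\dot\sigma^P\circ\theta$. Moreover, $u^Q$ extends smoothly to $\R$ so that, for some $s>0$:
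\begin{itemize}
\item[(i)] $u^Q=\ell^Q_0$ on $(-\infty,0]\cup[1-2\eta,1+w]$, and $u^Q=\ell^Q_\eta$ on $[1+\eta,\infty)$;
\item[(ii)] $\ell_t[u^Q]=\ell^Q_t$ if $|t|\le s$ or $|t-\eta|\le s$;
\item[(iii)] $u^Q-\ell^Q_t$ fits $\hat Q_j$ on $\R\times[-s,\eta+s]$.
\end{itemize}
\end{lemma}

\begin{proof}
We drop the superscript $Q$ and regard $\xi,\theta,a,b$ as affine maps of $\R$. Define $\ell_t(x)=-\ell^P_{\theta(t)}(\xi(x))$ and
\[
u(x)=\left\{\begin{array}{ll}
\ell_{a^{-1}(x)}(x)&\mbox{if }x\le\eta,\\
-u^P(\xi(x))&\mbox{if }\eta\le x\le1-2\eta,\\
\ell_{b^{-1}(x)}(x)&\mbox{if }x\ge1-2\eta.\end{array}\right.
\]
By flatness, $u=\ell_\eta$ on $[\eta-w,\eta+w]$ and $u=\ell_0$ on $[1-2\eta-w,1+w]$. So $u$ is smooth. Since $\ell_t$ is independent of $t$ near $(-\infty,0]$ and near $[\eta,\infty)$, we also have $u=\ell_0$ near $(-\infty,0]$ and $u=\ell_\eta$ near $[1+\eta,\infty)$. This proves (i) and (ii).

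\medskip

As $\xi$ is decreasing, $\sigma=|\xi'|\,\sigma^P\circ\theta$, and property (a) for $\ell^P$ gives
\begin{equation}\label{mono}
\dot\ell_t(x)\le0\ \mbox{ for }x\le\eta,\qquad\dot\ell_t(x)\ge0\ \mbox{ for }x\ge1-2\eta.
\end{equation}
So (a) holds. Let $0\le t\le\eta$. If $x<\eta$, then $(x,t)\in Q_j$ exactly when $t\le a^{-1}(x)$. If $x>1-2\eta$, then $(x,t)\in Q_j$ exactly when $t\ge b^{-1}(x)$. In both cases $u-\ell_t$ fits $Q_j$ by \eqref{mono}. Over the core it fits because we have both changed the sign and passed to the complement. This proves (b), for $x$ ranging over all of $\R$.

\medskip

Flatness and (c) for $u^P$ yield $u\le\min\{\ell_0,\ell_\eta\}$ on the core. Together with \eqref{mono} and (i), this gives (c), again on all of $\R$. Now $u-\ell_0$ vanishes near $0$ and $1$, and $u-\ell_\eta$ vanishes near $\eta$ and $1+\eta$. So (iii) follows from (b) and (c). Finally,
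\[
\varrho=\sigma\circ a^{-1}-\sigma\circ b^{-1}-|\xi'|\,\varrho^P\circ\xi
\]
is smooth and compactly supported in $(0,1+\eta)$, which is (d).
\end{proof}

In the next two proofs, $\varrho^*(x)=\varrho^Q(x)-\sigma^Q(x)+\sigma^Q(x-1)$ denotes the change in $\varrho$ caused by replacing a block of $B$ by $Q_j$. It belongs to $C_c^\infty((0,1+\eta))$.

\begin{lemma}[Inserting blocks into a long band]\label{L2}
Let $j\ge1$, and let $(u^Q,\ell^Q)$ be as in Lemma \ref{L1}. Then $P_j$ has a smooth flat certificate with $\dot\sigma(t)=\dot\sigma^Q(t-p_i)$ on $T_i$ for $1\le i\le N$, and $\dot\sigma>0$ on $[0,L_j-1]\setminus\bigcup_{i=0}^{N+1}T_i$.
\end{lemma}

\begin{proof}
We work on $[0,L_j]\times[0,L_j-1]$. Take a smooth $u_0$ with $u_0''=0$ on each $A_i$ and $u_0''>0$ between these intervals. Then $Du_0\ge0$, and its zero set is $Z=\bigcup_{i=0}^{N+1}A_i\times T_i$. Since $P_j=B$ off $Z$, the function $G_0=u_0-\ell_t[u_0]$ fits $P_j$.

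\medskip

Let $\lambda_t=\ell_t^Q$ for $t\in[0,\eta]$ and $\lambda_t=\ell_t[u^Q]$ otherwise. By (ii), this is smooth in $t$. For a large constant $\Lambda$, set
\[
u(x)=\Lambda u_0(x)+\sum_{i=1}^Nu^Q(x-p_i),\qquad
\ell_t(x)=\Lambda\ell_t[u_0](x)+\sum_{i=1}^N\lambda_{t-p_i}(x-p_i),
\]
and write $u-\ell_t=\Lambda G_0+G_1$. By (i), the $i$th summand of $G_1$ vanishes near $A_{i'}\times T_{i'}$ whenever $i'\ne i$. By (iii), it follows that $G_1$ fits $P_j$ on an open neighborhood $U$ of $Z$.

\medskip

Off $U$, the function $G_0/q=Du_0$ has a positive lower bound, by compactness. Moreover, $G_1/q$ is bounded there. Indeed, for $t\notin\bigcup T_i$ it is the divided difference of a smooth function. For $t\in T_i$, the point $x$ stays a fixed distance from $A_i$, so $|q|$ is bounded below. We can thus choose $\Lambda$ such that $(u-\ell_t)/q\ge1$ off $U$. Then (b) holds. After increasing $\Lambda$ by one, we also have $Du\ge Du_0>0$ for $t\notin\bigcup T_i$.

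\medskip

For these $t$ we have $\ell_t=\ell_t[u]$, so \eqref{pivot} gives the inequalities in (a) and $\dot\sigma>0$. For $t\in T_i$ with $1\le i\le N$, we have $\dot\ell_t(x)=\dot\ell^Q_{t-p_i}(x-p_i)$. On $T_0$ and on $T_{N+1}$ the family $\ell_t$ is constant, and it agrees with $u$ on $A_0$ and $A_{N+1}$, respectively. We extend it constantly to $t\in\R$. This proves (a) and flatness, and (c) follows from (b) by continuity. Lastly, (d) holds because
\[
\varrho(x)=\sigma(x)-\sigma(x-1)+\sum_{i=1}^N\varrho^*(x-p_i).\qedhere
\]
\end{proof}

In $P_0$ there is no room for a convex $u_0$. We use a function with a concave corner instead.

\begin{lemma}[Joining to the checkerboard]\label{L3}
Let $(u^Q,\ell^Q)$ be as in Lemma \ref{L1} with $j=0$. Then $P_0$ has a certificate with $\dot\sigma=\dot\sigma^Q$ on $[0,\eta]$ and $\sigma(1-t)=-\sigma(t)$.
\end{lemma}

\begin{proof}
Let $\psi$ be smooth and nondecreasing on $[0,1]$, equal to $-1$ exactly on $[0,\eta]$ and to $1$ exactly on $[2\eta,1]$. With $z=x-1$, put $u_0=|z|\psi(|z|)$ and $G_0=u_0-\ell_t[u_0]$. The chords depend smoothly on $t\in[0,1]$, and
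\[
\ell_t[u_0]=\beta z+\kappa,\qquad\kappa=t(1-t)\big(\psi(t)+\psi(1-t)\big),
\]
for some $\beta=\beta(t)$. Here $\kappa\ge0$, with strict inequality for $\eta<t<1-\eta$. For $z>0$, the quotient $G_0/z=\psi(z)-\beta-\kappa/z$ vanishes at $z=t$. Since $\psi$ is monotone, we get $G_0/(z-t)\ge\kappa/t$. By this and the symmetric statement for $z<0$,
\begin{equation}\label{star}
G_0/q\ge\kappa/2.
\end{equation}
For $t\le\eta$ the chord is $-z$, and $G_0$ vanishes exactly when $x\in[0,1-2\eta]\cup[1,1+\eta]$. Outside this set of $x$, the patterns $Q_0$ and $B$ agree. Hence $G_0$ fits $P_0$.

\medskip

Subtracting a fixed affine function from $u^Q$ and $\ell^Q$, we may assume $\ell^Q_0=0$. Let $\phi=\zeta u^Q$, where $\zeta$ is smooth, $\zeta=1$ for $x\le1+\frac43\eta$, and $\zeta=0$ for $x\ge1+\frac53\eta$. By (i), $\phi$ also vanishes on $[1-2\eta,1+w]$. Let $\lambda_t=\ell^Q_t$ for $t\le\eta$ and $\lambda_t=\ell_t[\phi]$ for $\eta\le t\le1$. We may assume $s\le\eta/3$. Then $\lambda_t$ is smooth by (ii), and it vanishes for $t\ge1-\eta-s$. Set
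\[
u(x)=\Lambda u_0(x)+\phi(x)+\phi(2-x),\qquad
\ell_t(x)=\Lambda\ell_t[u_0](x)+\lambda_t(x)+\lambda_{1-t}(2-x),
\]
and again write $u-\ell_t=\Lambda G_0+G_1$. By symmetry it suffices to treat $t\le\frac12$.

\medskip

Let $K=[1-\frac53\eta,1-w]\cup[1+\frac43\eta,2]$. For $t\le\eta+s$ and $x\notin K$, we have $G_1=u^Q-\ell^Q_t$, which fits $P_0$ by (iii). On $K\times[0,\eta]$ the function $G_0$ has no zero. After reducing $s$, it is bounded away from zero on $K\times[0,\eta+s]$. For $\eta+s\le t\le\frac12$, the quotient $G_1/q$ is the divided difference of a smooth function, while $G_0/q$ has a positive lower bound by \eqref{star}. So (b) holds for large $\Lambda$. The same comparison at $t=0$ gives (c).

\medskip

Extend $\ell_t$ constantly outside $[0,1]$. Property (a) follows from $\dot\ell_t=\dot\ell^Q_t$ for $t\le\eta$, and from \eqref{pivot} for $\eta<t<1-\eta$. Property (d) holds because $\varrho(x)=\sigma(x)-\sigma(x-1)+\varrho^*(x)+\varrho^*(2-x)$.
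\end{proof}

\begin{proof}[Proof of Proposition \ref{P2}]
Take $P=P_0$. Given $n\ge1$, start with the zero certificate for $P_{n+1}$. Apply Lemmas \ref{L1} and \ref{L2} alternately until $Q_0$ is reached, and then apply Lemma \ref{L3}. Call the result $(u^n,\ell^n)$. The recursion places finitely many affine copies of $P_n$ in the rectangle of $P_0$. The lemmas show that $\dot\sigma^n>0$ at every time which, in one of these copies, lies outside all the intervals $T_i$.

\medskip

The two cores of $P_0$ fill the fraction $1-3\eta_0$ of $[0,2]$. For $j\ge1$, the cores of $P_j$ fill at least the fraction
\[
\frac{N_j(1-3\eta_j)}{(N_j+2)(1+2\eta_j)}\ge1-5\eta_j-\eta_{j-1}
\]
of $[0,L_j]$. Therefore every $x$ outside a set of measure at most $20\eta_0$ lies in a core at every level. We choose $\eta_0\le\delta/20$.

\medskip

Such an $x$ determines a nested sequence of copies of $P_1,P_2,\dots$. In the coordinates of the $n$th copy, $x$ lies in $[p_i+\eta_n,p_i+1-2\eta_n]$ for some $1\le i\le N_n$. In the same coordinates, let $S_n=(p_i-\eta_n,p_i)$. This interval meets no $T_{i'}$, so $\dot\sigma^n>0$ on it. It precedes $T_i$, which contains all the later intervals $S_{n'}$. For $t\in S_n$, the point $(x,t)$ lies in the band of the $n$th copy. Each level involves one complementation, so $\chi_P(x,t)$ is $0$ for odd $n$ and $1$ for even $n$. This holds after discarding a null set of $x$.

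\medskip

For $x<1$, time runs forward in every copy, so $S_1<S_2<\cdots$. For $x>1$, time is reversed in every copy. In that case we take $S_n=(p_i+\eta_n,x)$ instead, again in the coordinates of the $n$th copy. For a.e.\ $x$ these intervals are nonempty and have the required order and properties.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
Passing to $c=-xy$ changes $v$ by a polynomial. By \eqref{slack} and Lemma \ref{L4} below, for a.e.\ $x$ the section $W_x$ is a sublevel set of $y\mapsto v(y)-xy$, up to a null set. Suppose $v'$ has locally bounded variation. By the coarea formula, $v'-x$ changes sign finitely often on $[-\bar y,\bar y]$ for a.e.\ $x$. Then $v(y)-xy$ is piecewise monotone there. Outside $[-\bar y,\bar y]$ the section is an interval, so $W_x$ is a finite union of intervals. This contradicts Theorem~\ref{T1}.
\end{proof}

\section{Proof of the translation estimates}\label{S4}

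We may assume $c\in C_c^\infty(\R^{m+n})$. Since potentials are not assumed to exist, we use the penalized problem of \cite{KMS}: minimize
\[
\lla ch\rra+\frac1{2\eps}\|\la h\ra_x-f\|_2^2+\frac1{2\eps}\|\la h\ra_y-g\|_2^2\quad\mbox{over }0\le h\le\h.
\]
By \cite[Lemmas 2, 3 and 5]{KMS}, it has a minimizer $h_\eps$, and $I_c(h_\eps)$ converges to the minimum of $I_c$ over $\Gamma^{\h}(f,g)$ as $\eps\downarrow0$. Furthermore, the functions
\[
u_\eps=\frac{\la h_\eps\ra_x-f}\eps,\qquad v_\eps=\frac{\la h_\eps\ra_y-g}\eps,\qquad F_\eps=c+u_\eps+v_\eps
\]
satisfy $F_\eps h_\eps\le0\le F_\eps(\h-h_\eps)$ almost everywhere.

\medskip

We have no uniform bounds on $u_\eps$ or $v_\eps$, and the next estimate needs none. Sublevel bounds of this kind are familiar in harmonic analysis, cf.\ \cite{CCW}. Let $\omega(t)$ denote $t^{1/2}$ if $r=1$, $t\log(1/t)$ if $r=2$, and $t$ if $r\ge3$.

\begin{lemma}[Sublevel sets for arbitrary potentials]\label{L4}
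There is a constant $C$ such that, for all real measurable $u(x)$ and $v(y)$, and all $0<t\le\frac13$,
\[
|\spt\h\cap\{|c+u+v|\le t\}|\le C\omega(t).
\]
\end{lemma}

\begin{proof}
By a partition of unity, it suffices to integrate against a smooth $\zeta\ge0$ on whose compact support a fixed $r\times r$ minor $\det D^2_{x'y'}c$ does not vanish. By H\"ormander's theorem \cite{Hormander}, the operator on $L^2(\R^r)$ with kernel $\zeta e^{i\lambda c}$ in the variables $(x',y')$ has norm at most $C(1+|\lambda|)^{-r/2}$, uniformly in the remaining variables. Put $F=c+u+v$. Since $|e^{i\lambda u}|=|e^{i\lambda v}|=1$, we get $|\lla\zeta e^{i\lambda F}\rra|\le C(1+|\lambda|)^{-r/2}$. Writing the Gaussian as a Fourier integral,
\[
\lla\zeta\chi_{\{|F|\le t\}}\rra\le2\lla\zeta e^{-F^2/2t^2}\rra\le Ct\int_\R\frac{e^{-t^2\lambda^2/2}}{(1+|\lambda|)^{r/2}}\,d\lambda\le C\omega(t).\qedhere
\]
\end{proof}

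In particular, $h_\eps=\h\chi$ a.e., where $\chi$ is the indicator function of $\{F_\eps<0\}$. For $z\in\R^m$, write $\Delta\phi(x,y)=\phi(x+z,y)-\phi(x,y)$.

\begin{lemma}[Translating the penalized minimizer]\label{L5}
For $0<t\le|z|\le\frac13$, and with $C$ independent of $\eps$,
\[
\|\Delta h_\eps\|_1\le C\omega(t)+C\,\frac{|z|}t\big(|z|+\|\Delta\la h_\eps\ra_x\|_1\big).
\]
\end{lemma}

\begin{proof}
Let $M\ge2$ be a Lipschitz constant for $c$. Let $p(x)$ be $\Delta u_\eps$ truncated to $[-2M|z|,2M|z|]$, and put $e=\Delta c+p$. Then $|e|\le3M|z|$, the sign of $e$ is that of $\Delta F_\eps$, and $e=\Delta F_\eps$ wherever $|e|\le t$. In particular, $e\,\Delta\chi\le0$. Since $\|\Delta h_\eps-\h\Delta\chi\|_1\le\|\Delta\h\|_1\le C|z|$, we obtain
\[
\lla\h|\Delta\chi||e|\rra\le-\lla\Delta h_\eps\,\Delta c\rra-\lla\Delta h_\eps\,p\rra+C|z|^2
\le C|z|^2+2M|z|\,\|\Delta\la h_\eps\ra_x\|_1.
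\]
In the last step we moved the difference from $h_\eps$ to $\Delta c$, which produces a second difference of $c$.

\medskip

This bounds the integral of $\h|\Delta\chi|$ over $\{|e|>t\}$. Where $\Delta\chi\ne0$ and $|e|\le t$, we have $|F_\eps|\le|\Delta F_\eps|\le t$, and Lemma \ref{L4} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Let $h_0$ be any minimizer. By the definitions of $u_\eps$ and $v_\eps$,
\[
\lla|F_\eps||h_0-h_\eps|\rra=\lla F_\eps(h_0-h_\eps)\rra=I_c(h_0)-I_c(h_\eps)-\eps\|u_\eps\|_2^2-\eps\|v_\eps\|_2^2.
\]
So the left side tends to zero. Lemma \ref{L4} then gives $\limsup\|h_0-h_\eps\|_1\le C\omega(t)$ for all small $t$. Hence $h_\eps\to h_0$ in $L^1$, which shows that $h_0$ is unique and of the form $\h\chi_W$. Passing to the limit in Lemma \ref{L5} and using $f\in BV$, we find
\[
\|\Delta h_0\|_1\le C\omega(t)+C|z|^2/t.
\]
Choose $t=|z|^{4/3}$ if $r=1$, $t=|z|/\sqrt{\log(1/|z|)}$ if $r=2$, and $t=|z|$ if $r\ge3$. Translations in $y$ are treated in the same way.
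\end{proof}

\section{Proof of the planar theorem}\label{S5}

Write $x=(s,p)$ and $y=(q,t)$, where $|s|,|q|\le1$ and $|p|,|t|\le4$. Define
\[
\phi(s)=\sum_{k\ge1}\frac{\kappa_k}{\lambda_k}\sin(\lambda_ks),\qquad\kappa_k=\frac{2^{-k}}{10k},\qquad\lambda_k=2^{2^k}\pi.
\]
Then $\phi\in C^1$, and its difference quotient $\Phi(s,t)=(\phi(s)-\phi(t))/(s-t)$ satisfies $|\Phi|\le\frac1{10}$. The function
\[
F=(s-t)(p-q+\Phi)=-x\cdot y+\big(sp+\phi(s)\big)+\big(qt-\phi(t)\big)
\]
has the form $c+u+v$. Let $W=\{F<0\}\subset X\times X$. With $[\,\cdot\,]$ denoting truncation to $[-1,1]$, the marginals of $\chi_W$ are
\[
\tilde f=\int_{-4}^4\big(1-\sgn(s-t)[p+\Phi]\big)\,dt,\qquad
\tilde g=\int_{-1}^1\big(4+\sgn(s-t)(q-\Phi)\big)\,ds.
\]
Thus $|\tilde f-8+2s[p]|\le0.8$ and $|\tilde g-8+2q[t]|\le0.2$. It follows that $\tilde f,\tilde g\ge5$, that $|W|\ge124$, and that $\tilde f(x)\tilde g(y)\le111$. The data $(f,g,\h)=(\tilde f,\tilde g,1)/|W|$ are therefore strictly feasible. By \eqref{slack} and \cite{KM1}, their saturated set is $W$.

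\medskip

The next two lemmas complete the proof. Both involve the function
\[
R(s,h)=\phi'(s)-\Phi(s,s+h),
\]
which has the expansion
\begin{equation}\label{R}
R(s,h)=\sum_k\kappa_k\left(\Big(1-\frac{\sin\lambda_kh}{\lambda_kh}\Big)\cos\lambda_ks+\frac{1-\cos\lambda_kh}{\lambda_kh}\sin\lambda_ks\right).
\end{equation}

\begin{lemma}[Regularity of the marginals]\label{L6}
We have $\tilde f,\tilde g\in W^{1,\alpha}(X)$ for every $1\le\alpha<\infty$.
\end{lemma}

\begin{proof}
It suffices to prove uniform bounds when $\phi$ is replaced by its partial sums, since the marginals then converge uniformly. The derivatives $\partial_p\tilde f$ and $\partial_q\tilde g$ are bounded. Up to bounded terms, the other two are
\[
\partial_s\tilde f=-\int_{-4-s}^{4-s}\chi_{\{|p+\phi'(s)-R(s,h)|<1\}}R(s,h)\frac{dh}{|h|},\qquad
\partial_t\tilde g=\int_{-1-t}^{1-t}R(t,h)\frac{dh}{|h|}.
\]
The sine terms in \eqref{R} are odd in $h$, so
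\[
H(s):=\int_{-1}^1R(s,h)\frac{dh}{|h|}=\sum_kb_k\cos\lambda_ks,\qquad|b_k|\le C\kappa_k\log\lambda_k\le C/k.
\]
The $L^\alpha$ norm of a lacunary trigonometric series over a period is controlled by the $\ell^2$ norm of its coefficients \cite[Ch.\ V, Theorem 8.20]{Zygmund}. So $H$ is bounded in $L^\alpha(-4,4)$. The function $\partial_t\tilde g$ differs from $H(t)$ by at most $C+C\big|\log||t|-1|\big|$, which lies in $L^\alpha$.

\medskip

In $\partial_s\tilde f$, replace the indicator function by $\chi_{\{|p+\phi'(s)|<1\}}$. The resulting integral is at most $|H(s)|+C$ in modulus. The two indicator functions differ on a set of $p$ of measure at most $2|R|$. By Minkowski's inequality, the error therefore has $L^\alpha(dp)$ norm at most $2\int_{-5}^5|R|^\beta dh/|h|$, where $\beta=1+1/\alpha$. Since $|R|\le\sum\kappa_k\min\{2,\lambda_k|h|\}$ and $\beta>1$,
\[
\Big(\int_{-5}^5|R|^\beta\frac{dh}{|h|}\Big)^{1/\beta}\le C\sum_k\kappa_k(\log\lambda_k)^{1/\beta}<\infty.\qedhere
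\]
\end{proof}

\begin{lemma}[Divergence of the perimeter]\label{L7}
The function $\chi_W$ is not in $BV$.
\end{lemma}

\begin{proof}
Otherwise $\iint\chi_W\,dpdq=8-2\sgn(s-t)\Phi$ would be a $BV$ function of $(s,t)$. Off the diagonal, $\Phi$ is $C^1$ with $|\partial_s\Phi|=|R(s,t-s)|/|t-s|$. So $|R|/h$ would be integrable on $(-1,1)\times(0,1)$. Testing \eqref{R} against $\cos\lambda_ks$ gives $\int_{-1}^1|R(s,h)|\,ds\ge\kappa_k/2$ for $h\ge2/\lambda_k$. Using this on $[2/\lambda_k,2/\lambda_{k-1}]$, we obtain
\[
\int_0^1\!\!\int_{-1}^1|R|\,ds\,\frac{dh}h\ \ge\ \sum_{k\ge2}\frac{\kappa_k}2\log\frac{\lambda_k}{\lambda_{k-1}}=\frac{\log2}{40}\sum_{k\ge2}\frac1k=\infty.\qedhere
\]
\end{proof}

\end{document}
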